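# Optimal Estimation of Extreme CoVaR under Unknown Correlation Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoVaR at level $p$ is defined by an event of probability $p^2$. It is often estimated from losses that have been filtered for volatility but not for changing correlation. We study such losses when their conditional copula is Gaussian above a threshold, the margins are unknown, and the correlation follows an arbitrary process. Neither the tail dependence function nor its analogue under tail independence determines CoVaR in this model. We construct a rank-based estimator of the dependence component of CoVaR and prove that it is minimax optimal, up to an arbitrarily small power of the sample size $n$. When spells of high correlation have positive frequency, the minimax relative error is
$$\min_{0\le\tau\le\pi/4}p^{-\sin^2\tau}n^{-2\tau/\pi}.$$
This rate is polynomial at every level $p=n^{-a}$, and uniformly consistent estimation is possible exactly when $\log(1/p)=o(\log^2n)$. Dynamic forecasts can be backtested at the same rate, even if no violation is ever observed.

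*Key words:* systemic risk; tail independence; time-varying correlation; minimax rate; Hermite polynomials; backtesting.

## 1 Introduction

One way to judge how much a bank matters to the financial system is to ask how large the system's loss can be on days when the bank is in trouble. This is the idea behind the CoVaR of Adrian and Brunnermeier (2016). Let $X$ be the loss of the institution, $Y$ that of the system, and $\mathrm{VaR}_X(p)$ the $(1-p)$-quantile of $X$. In the version of Girardi and Ergün (2013),
$$\mathbb P\big(Y\ge \mathrm{CoVaR}_{Y|X}(p)\mid X\ge \mathrm{VaR}_X(p)\big)=p .$$
For $p=1\%$ the underlying joint event occurs about once in forty years of trading, so estimation requires extrapolation.

Nolde, Zhou and Zhou (2022) write $\mathrm{CoVaR}_{Y|X}(p)=\mathrm{VaR}_Y(p\eta_p)$. The *adjustment factor* $\eta_p$ depends only on the copula, and it alone determines how institutions are ranked. They estimate it from a parametric tail dependence function and prove consistency. They also identify three difficulties: choosing the parametric model, allowing for tail independence, and backtesting with very few joint exceedances. Zhong and Hou (2025) remove the parametric model under tail dependence. Wang, Liu and Li (2026) and Zhong (2026) treat tail independence in the framework of Ledford and Tawn (1996).

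Our starting point is the last paragraph of the appendix of Nolde et al. (2022). There the authors explain that they filtered each series separately, because removing the time-varying correlation weakened the tail dependence that their method needs. Wang et al. (2026) do remove it, and then cannot reject tail independence for eleven of fifteen institutions. The joint extremes of marginally filtered losses may therefore be due in large part to spells of high correlation.

We ask how well CoVaR can be estimated in this situation if nothing is known about how the correlation moves. We assume a conditionally Gaussian copula above a threshold for the system loss. This covers dynamic conditional correlation (Engle, 2002), time-varying and stochastic Gaussian copulas (Patton, 2006; Hafner and Manner, 2012), regime switching and structural breaks. The methods above do not cover this model, because the limits from which they extrapolate do not determine CoVaR in it (Section 3.1).

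Suppose that $\eta_p$ is of order $p$, as it is under the conditions of Nolde et al. (2022). We show that the minimax relative error for $\eta_p$ is
$$r(n,p)=\min_{0\le\tau\le\pi/4}\;p^{-\sin^2\tau}\,n^{-2\tau/\pi},\tag{1.1}$$
up to replacing $n$ by $n^{1\pm\varepsilon}$. Any fixed accuracy is thus reached with $\exp\{O(\sqrt{\log(1/p)})\}$ observations, whereas counting joint exceedances takes of order $p^{-2}$. The same estimator remains minimax optimal under weaker dependence, and the same rate governs backtesting.

The argument has three steps:

1. The $k$th moment of the unobserved correlation can be estimated from ranks, with an error that grows only polynomially in $k$.
2. In Fisher's $z$-scale, these moments give access to functions that are analytic in a strip of half-width $\pi/4$.
3. The joint tail probability has explicit growth in that strip. This yields (1.1) and a matching pair of indistinguishable models.

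Tails of correlation mixtures were studied by Manner and Segers (2011), and CoVaR asymptotics for a fixed Gaussian copula by Das and Fasen-Hartmann (2023). Several of our tools come from other problems. Polynomial approximation and moment matching go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Projection of estimated moments is used by Wu and Yang (2020), complex analysis of mixture problems by Polyanskiy, Suresh and Wu (2017), and spectral cut-off for linear functionals by Butucea and Comte (2009). The comparison with a hardest two-point problem follows Donoho and Liu (1991).

Section 2 collects background material. Section 3 presents the model, the estimator and the main theorems. Section 4 applies the method to backtesting and extends it to other elliptical models, and Section 5 concludes. Proofs are in the Supplementary Appendix.

## 2 Background

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. For a standard normal pair $(Z_1,Z_2)$ with correlation $\rho\in[-1,1]$, put
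$$C_\rho(u,v)=\mathbb P(Z_1>x,\ Z_2>y),\qquad x=\bar\Phi^{-1}(u),\quad y=\bar\Phi^{-1}(v).$$
For a finite signed measure $\mu$ on $[-1,1]$, write $C_\mu=\int C_\rho\,\mu(d\rho)$ and $m_k(\mu)=\int\rho^k\mu(d\rho)$. Let $H_k$ be the Hermite polynomials, orthonormal with respect to $\varphi$.

The following facts are classical. See Plackett (1954) for 1), Szegő (1975, Sections 5.5 and 8.22) for Hermite polynomials, Indritz (1961) for the bound in 3), and Birnbaum (1942) for 5).

**Proposition 2.1.**

1) For $|\rho|<1$, $\partial C_\rho(u,v)/\partial\rho$ equals the density of $(Z_1,Z_2)$ at $(x,y)$.

2) $\mathbb E[H_k(Z_1)\mid Z_2]=\rho^kH_k(Z_2)$. For $|\rho|<1$, the density of $(Z_1,Z_2)$ relative to $\varphi\otimes\varphi$ is $\sum_{k\ge0}\rho^kH_k(x)H_k(y)$.

3) $H_k'=\sqrt k\,H_{k-1}$ and $|H_k(x)|\le e^{x^2/4}$.

4) Uniformly on compact sets, as $k\to\infty$,
$$H_k(x)=\Big(\frac{2}{\pi k}\Big)^{1/4}e^{x^2/4}\Big\{\cos\big(x\sqrt{k+1/2}-k\pi/2\big)+o(1)\Big\}.$$

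5) For $s>0$, $\ s\le\varphi(s)/\bar\Phi(s)\le s+\min(1,1/s)$ and $\bar\Phi(s)\le e^{-s^2/2}$.

We use (1.1) for all real $n>0$ and $p\in(0,1)$. The function $r$ is at most one and is non-increasing in both arguments. Minimizing over $\tau$ gives $r(n,n^{-a})=n^{-e(a)}$, where
$$e(a)=\begin{cases}(1-a)/2,& 0<a\le 2/\pi,\\[4pt] \dfrac1\pi\arcsin\dfrac{2}{\pi a}-\dfrac a2\Big(1-\sqrt{1-\dfrac{4}{\pi^2a^2}}\Big),& a\ge2/\pi.\end{cases}$$
The exponent is positive for every $a$. For example, $e(1/2)=0.25$, $e(1)\approx0.105$ and $e(2)\approx0.051$. From $2\tau/\pi\le\sin\tau\le\tau$ we also get, for $n\ge1$,
$$\exp\Big\{-\frac{\log^2n}{4\log(1/p)}\Big\}\le r(n,p)\le\max\Big[n^{-1/4},\ \exp\Big\{-\frac{\log^2n}{\pi^2\log(1/p)}\Big\}\Big].\tag{2.1}$$

## 3 Methodology

### 3.1 Probabilistic framework

Let $(X_t,Y_t)$, $t=1,\dots,n$, with $n\ge2$, be the marginally filtered losses. They are adapted to a filtration $(\mathcal F_t)$, which may contain unobserved variables. Their margins $F_X$ and $F_Y$ are continuous and unknown. Put $X_t^*=\Phi^{-1}(F_X(X_t))$ and $Y_t^*=\Phi^{-1}(F_Y(Y_t))$. Fix a threshold $y_0\in\mathbb R$, and let $p_0=\bar\Phi(\max(y_0,1))$.

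**Condition A.** Given $\mathcal F_{t-1}$, each of $X_t^*$ and $Y_t^*$ is standard normal. There is an $\mathcal F_{t-1}$-measurable $\rho_t\in[-1,1]$ such that, given $\mathcal F_{t-1}$ and $Y_t^*=y\ge y_0$, the law of $X_t^*$ is $N(\rho_ty,1-\rho_t^2)$.

The first sentence says that the marginal filters are correct, so each series is i.i.d. on its own. The second holds whenever $X_t^*$ is conditionally a multiple of $Y_t^*$ plus independent noise, since the normal margins force that noise to be normal. The dependence below the threshold is left unspecified.

**Condition B.** The possibly random probability measure $\mu$ on $[-1,1]$ satisfies
$$\mathbb E\Big|\frac1n\sum_{t=1}^n\rho_t^k-m_k(\mu)\Big|\le\frac{K_0k}{\sqrt n},\qquad k\ge1 .$$

Our targets are
$$\eta_p=\inf\{\eta:\ C_\mu(p,p\eta)\ge p^2\},\qquad \mathrm{CoVaR}_{Y|X}(p)=\mathrm{VaR}_Y(p\eta_p).$$
Note that $\eta_p\ge p$. We work with $p\le p_0$ and $\eta_p\le1/2$, where two choices of $\mu$ are of interest.

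- The empirical law of $\rho_1,\dots,\rho_n$ satisfies Condition B for *every* correlation process. CoVaR is then the fixed threshold whose conditional violation probabilities average to $p$ over the period.
- If $(\rho_t)$ is stationary with summable strong mixing coefficients, its marginal law satisfies Condition B. We then obtain the CoVaR of the common law of the pairs $(X_t,Y_t)$.

The next proposition shows which feature of the correlation process CoVaR measures.

**Proposition 3.1.** *If $\mu$ is fixed and has no atom at $2^{-1/2}$, then $p/\eta_p\to\mu\big((2^{-1/2},1]\big)$ as $p\to0$.*

*Proof.* Take $u=p$ and $v=sp^2$ with $s>0$ fixed, so that $x/y\to2^{-1/2}$. Given $Z_2>y$, we have $Z_1/y\to\rho$ in probability. Dominated convergence gives $C_\mu(p,sp^2)/p^2\to s\,\mu((2^{-1/2},1])$. The claim follows by monotonicity in $s$. $\square$

Thus $\eta_p$ is of order $p$ as soon as the correlation exceeds $2^{-1/2}\approx0.707$ with positive frequency. The tail dependence function, in contrast, is $\mu(\{1\})\min(s_1,s_2)$, which is usually zero.

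Refining the limit does not help. For $0.8<\rho_1\le1$, compare
$$\mu=\tfrac12\delta_{\rho_1}+\tfrac12\delta_{0.8}\qquad\text{and}\qquad\mu'=\tfrac12\delta_{\rho_1}+\tfrac12\delta_0.$$
Since $C_\rho(us_1,us_2)=u^{2/(1+\rho)+o(1)}$ as $u\to0$ (Ledford and Tawn, 1996), the ratio $C_\mu(us_1,us_2)/C_{\mu'}(us_1,us_2)$ tends to one for all $s_1,s_2>0$. Yet $\eta_p\sim p$ under $\mu$ and $\eta_p\sim2p$ under $\mu'$.

### 3.2 Estimation

Let $R_t^X$ and $R_t^Y$ be the ranks of $X_t$ and $Y_t$ within their series. Define the normal scores $\hat X_t=\Phi^{-1}(R_t^X/(n+1))$ and $\hat Y_t=\Phi^{-1}(R_t^Y/(n+1))$. Fix a Lipschitz function $\chi\ge0$, not identically zero, with compact support in $[y_0,\infty)$. For $k\ge1$ put
$$d_k=\int\chi H_k^2\varphi,\qquad T_{k,t}=\frac{H_k(\hat X_t)H_k(\hat Y_t)\chi(\hat Y_t)}{d_k},\qquad \hat m_k=\frac1n\sum_{t=1}^nT_{k,t}.$$

The weight $\chi$ is essential, even if the copula is Gaussian everywhere. The obvious unbiased estimator $H_k(Z_1)H_k(Z_2)$ of $\rho^k$ has a worst-case variance that grows exponentially in $k$. With the weight, the second factor is bounded. The first factor has second moment one whatever the dependence, because its margin is fixed.

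Let $\hat\mu$ minimize
$$\sum_{k=1}^nk^{-3}\,|\hat m_k-m_k(\mu')|$$
over probability measures $\mu'$ on the grid $\{j/n:|j|\le n\}$. This is a linear program, and it does not involve $p$. Our estimators are
$$\hat\eta_p=\tfrac12\wedge\inf\{\eta:\ C_{\hat\mu}(p,p\eta)\ge p^2\},\qquad \widehat{\mathrm{CoVaR}}_{Y|X}(p)=Y_{n,n-k_1}\Big(\frac{k_1}{np\hat\eta_p}\Big)^{\hat\gamma}.$$
Here $Y_{n,n-k_1}$ is the $(k_1+1)$th largest $Y_t$, and $\hat\gamma$ is the Hill estimator based on the $k_1$ largest. This last, univariate, step is the one used by Nolde et al. (2022).

### 3.3 Consistency and optimality

Proofs of the results in this subsection are in Sections S1 and S2. We begin with the upper bound.

**Theorem 3.2.** *Assume Conditions A and B, and let $0<\varepsilon<1$. There is a random variable $W_n$, with $\mathbb EW_n$ bounded by a constant depending only on $\varepsilon$, $\chi$ and $K_0$, such that the following hold.*

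*(i) For all $u\le p_0$ and $v\le u/2$ with $\log(1/v)\le n^{\varepsilon/25}$,*
$$|C_{\hat\mu}(u,v)-C_\mu(u,v)|\le W_n\,v\;r(n^{1-\varepsilon},v/u).$$

*(ii) For all $p\le p_0$ with $\eta_p\le1/2$,*
$$1\wedge\Big|\frac{\hat\eta_p}{\eta_p}-1\Big|\le W_n\,\frac{\eta_p}{p}\;r(n^{1-\varepsilon},\eta_p).$$
*If $\eta_p\le Mp$, the right-hand side is at most $MW_n\,r(n^{1-\varepsilon},p)$.*

As a benchmark we use an easier problem. Suppose that the margins are known and that the pairs are i.i.d. with survival copula $C_\mu$. Define
$$\mathcal R(n,p,\eta)=\inf_{\tilde\eta}\ \sup_{\mu}\ \mathbb E\big[1\wedge|\tilde\eta/\eta_p-1|\big].$$
The infimum is over all estimators. The supremum is over probability measures $\mu$ on $(-1,1)$ with $\eta\le\eta_p\le2\eta$. All these models are tail independent, and they satisfy Conditions A and B with i.i.d. latent correlations.

**Theorem 3.3.** *Let $0<\varepsilon,b<1$, and call $(p,\eta)$ admissible if $2p\le\eta\le\min(p^b,1/10)$.*

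*(i) There is $c=c(\varepsilon,b)>0$ such that, for all $n$ and all admissible $(p,\eta)$,*
$$\mathcal R(n,p,\eta)\ge c\;r\big(n^{1+\varepsilon}(p/\eta)^2,\ \eta\big).$$

*(ii) Assume Conditions A and B. There is a random variable $W_n'$, with $\mathbb EW_n'$ bounded by a constant depending only on $\varepsilon$, $b$, $\chi$ and $K_0$, such that*
$$1\wedge|\hat\eta_p/\eta_p-1|\le W_n'\;\mathcal R\big(\lceil n^{1-\varepsilon}\rceil,p,\eta_p\big)$$
*for all $p\le p_0$ for which $(p,\eta_p)$ is admissible.*

Part (ii) says that one estimator is optimal at all these risk levels and strengths of dependence. Not knowing the margins or the dynamics costs at most a factor $n^\varepsilon$ in sample size.

The explicit bounds meet in two regimes. First, for all $n\ge2$ and $p\le1/20$,
$$c\;r(n^{1+\varepsilon},p)\ \le\ \mathcal R(n,p,2p)\ \le\ K\,r(n^{1-\varepsilon},p),\tag{3.1}$$
with constants depending only on $\varepsilon$. This is the rate (1.1). It equals $(np)^{-1/2}$ down to $p=n^{-2/\pi}$, and it is smaller than $(np)^{-1/2}$ below that level.

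Second, let $(p,\eta)$ be any admissible pair with $n(p/\eta)^2\ge\eta^{-\pi/2}$. Both bounds then equal $\{\eta/(np^2)\}^{1/2}$, up to constants and factors $n^{\pm\varepsilon/2}$. The effective sample size is the expected number of joint exceedances divided by the adjustment factor.

To pass to CoVaR itself, we need the usual univariate condition.

**Condition C.** There are $\gamma>0$, $\gamma'<0$ and a function $A(t)\to0$, eventually of constant sign, such that $U(t)=\mathrm{VaR}_Y(1/t)$ satisfies
$$\lim_{t\to\infty}\frac{U(ts)/U(t)-s^\gamma}{A(t)}=s^\gamma\,\frac{s^{\gamma'}-1}{\gamma'},\qquad s>0.$$
Moreover $k_1\to\infty$, $k_1/n\to0$, $\sqrt{k_1}A(n/k_1)$ has a finite limit, $np^2=o(k_1)$ and $\log(1/p)=o(\sqrt{k_1})$.

**Corollary 3.4.** *Assume Conditions A–C, $\log(1/p)=o(\log^2n)$, and $\mathbb P(\eta_p\le Mp)\to1$ for some $M$. Then, for every $\varepsilon\in(0,1)$,*
$$\frac{\widehat{\mathrm{CoVaR}}_{Y|X}(p)}{\mathrm{CoVaR}_{Y|X}(p)}-1=O_{\mathbb P}\Big(r(n^{1-\varepsilon},p)+\frac{\log(1/p)}{\sqrt{k_1}}\Big)=o_{\mathbb P}(1).$$
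*If $\log(1/p)/\log^2n\not\to0$, no estimator of CoVaR is ratio-consistent uniformly over the models with $\eta_p\le4p$. This remains true if $Y$ has a known Pareto law.*

### 3.4 Extension to different risk levels

With distress level $p_1$ and conditional level $p_2$, CoVaR equals $\mathrm{VaR}_Y(v)$, where $C_\mu(p_1,v)=p_1p_2$. Suppose that $(p_1,v)$ lies in the range of Theorem 3.2(i) and that $v\le Mp_1p_2$. The proof of Theorem 3.2(ii) then applies to the plug-in estimator of $v$, capped at $p_1/2$. It bounds the truncated relative error by $MW_n\,r(n^{1-\varepsilon},p_2)$. The distress level does not enter this rate.

## 4 Application to backtesting

### 4.1 Dynamic CoVaR forecasts

After marginal filtering, a dynamic forecast has the form $\mathrm{VaR}_Y(p\eta_t)$, where the forecaster announces an $\mathcal F_{t-1}$-measurable factor $\eta_t$. Its conditional violation probability is
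$$\pi_t=\mathbb P\big(Y_t\ge\mathrm{VaR}_Y(p\eta_t)\mid X_t\ge\mathrm{VaR}_X(p),\ \mathcal F_{t-1}\big).$$
A calibration test asks whether averages of $w_t(\pi_t/p-1)$ are close to zero, for predictable weights $w_t$. If $\eta_t\le Mp$ with $M$ fixed and $np^2\to0$, then with probability tending to one there is no violation to count. These averages can nevertheless be estimated.

**Theorem 4.1.** *Assume Condition A. Let $0<\varepsilon<1$, $p\le p_0$ and $1\le M\le1/(2p)$. Let $\eta_t\in[p,Mp]$ and $w_t\in[-1,1]$ be predictable. There are statistics $\hat\pi_t$, each a function of $\eta_t$ and the two ranks on day $t$, such that*
$$\mathbb E\Big|\frac1n\sum_{t=1}^nw_t\,\frac{\hat\pi_t-\pi_t}{p}\Big|\le KM\,r(n^{1-\varepsilon},p).\tag{4.1}$$
*The constant $K$ depends only on $\varepsilon$ and $\chi$.*

The proof of Theorem 3.3(i) shows that smaller miscalibration cannot be detected reliably. It gives two i.i.d. models for which the error probabilities of any test sum to at least $1/3$. The constant forecast $\eta_t=2p$ has coverage $p$ under one of them, and at most $p\{1-c\,r(n^{1+\varepsilon},p)\}$ under the other.

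### 4.2 Other elliptical models

Backtesting without violations is possible for every normal scale mixture, provided its margin is known. This includes the tail dependent $t$ model.

**Condition A′.** $(X_t,Y_t)=S_t(Z_{1,t},Z_{2,t})$. Given $\mathcal F_{t-1}$, the pair $(Z_{1,t},Z_{2,t})$ is standard normal with correlation $\rho_t\in(-1,1)$, and $S_t>0$ is independent of it with a fixed, known law.

**Theorem 4.2.** *In Theorem 4.1, replace Condition A by Condition A′. Then there are statistics $\hat\pi_t$, functions of $(\eta_t,X_t,Y_t)$, for which the left-hand side of (4.1) is at most $K(\varepsilon)M\,r(n^{(1-\varepsilon)/2},p)$. For the $t$ distribution with $\nu$ degrees of freedom, the bound can be replaced by $K(\varepsilon,\nu)M\,n^{-(1-\varepsilon)/2}$, uniformly in $p$.*

Both theorems are proved in Section S3.

## 5 Conclusion

When joint extremes come from a changing correlation, CoVaR measures how often that correlation exceeds a critical value. Marginal filtering makes the correlation independent of the day's system loss. Ordinary days are therefore informative about this frequency, and we have determined how informative they are. The resulting procedure needs no model for the correlation, no tail dependence and no observed violations.

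Some limitations remain. Like any extrapolation, ours rests on an assumption that cannot be checked beyond the sample, here the conditionally Gaussian law. We treat the filtered losses as observed. Outside the two regimes of Section 3.3, the estimator is optimal but we have no closed form for the rate. The general bound in Theorem 4.2 is not claimed to be sharp. Finally, the constants have not been optimized, and we have not studied finite-sample performance.

# Supplementary Appendix

The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on the quantities allowed in the statement being proved. Fourier transforms are written $\hat f(\omega)=\int f(z)e^{-i\omega z}dz$.

## S1 Proof of Theorem 3.2

For $0<v<u<1/2$, let $x<y$ be the corresponding normal quantiles, and put
$$h(\rho)=\frac{C_\rho(u,v)}v,\qquad \ell=\frac{y^2-x^2}2,\qquad \rho_0=\frac xy=\tanh z_0,\qquad \kappa=\frac{e^{-y^2/2}}{2\pi v}.$$
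Then $h(-1)=0$, $h(0)=u$ and $h(1)=1$. With $\rho=\tanh z$,
$$\frac{(x-\rho y)^2}{1-\rho^2}=(x\cosh z-y\sinh z)^2=2\ell\sinh^2(z-z_0).$$
Part 1) of Proposition 2.1 therefore gives
$$h(\tanh z)=\int_{-\infty}^zg,\qquad g(z)=\kappa\,\mathrm{sech}(z)\,e^{-\ell\sinh^2(z-z_0)},\tag{S1}$$
and $g$ is a probability density. Part 5), together with $\log(u/v)=\int_x^y\varphi/\bar\Phi$, gives
$$y\le\sqrt{2\pi}\,\kappa\le y+1,\qquad \ell\le\log\frac uv\le\ell+\log\frac yx,\qquad \cosh^2z_0=\frac{y^2}{2\ell}\le\frac{\log(1/v)}{\ell}.\tag{S2}$$
If $x\ge1$, it also gives $\log(u/v)\le2\ell$.

For real $s$ and $\tau$ we have $|\cosh(s+i\tau)|^2=\cosh^2s-\sin^2\tau$ and
$$\sinh^2(s+i\tau)=\cos2\tau\,\sinh^2s-\sin^2\tau+\tfrac i2\sin2\tau\,\sinh2s .\tag{S3}$$
Moreover $\cosh z_0\le2\cosh(z_0+s)\cosh s$. Hence, for $|\tau|\le\pi/4$,
$$\begin{gathered}|g(z_0+s+i\tau)|\le\sqrt2\,\kappa\,\mathrm{sech}(z_0+s)\,e^{\ell\sin^2\tau-\ell\cos2\tau\sinh^2s},\\ y\,\mathrm{sech}(z_0+s)\le2\sqrt{2\ell}\,\cosh s.\end{gathered}\tag{S4}$$

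Three lemmas deal with the moment estimators, the approximation of $h$, and the passage from probabilities to quantiles.

**Lemma S1.1.** *Under Condition A, for any predictable $w_t\in[-1,1]$ and $k\ge1$,*
$$\mathbb E\Big|\frac1n\sum_{t=1}^nw_t(T_{k,t}-\rho_t^k)\Big|\le Kk\sqrt{\frac{\log n}n}.$$

**Lemma S1.2.** *Let $(u,v)$ be as in Theorem 3.2(i), and let $r_*=r(n^{1-\varepsilon},v/u)$. There is a real power series $P(\rho)=\sum_{k\ge0}\alpha_k\rho^k$ such that*
$$\sup_{[-1,1]}|h-P|\le Kr_*,\qquad \sup_{k\ge1}k^3|\alpha_k|\le Kr_*\,n^{1/2-\varepsilon/25}.$$

**Lemma S1.3.** *For $|\rho|<1$ and $0<v\le u<1/2$,*
$$\frac{C_\rho(u,v)}{44\,v}\le\frac{\partial C_\rho(u,v)}{\partial v}\le\frac{C_\rho(u,v)}v+u.$$
*Consequently $v\mapsto v^{-1/44}C_\mu(u,v)$ is non-decreasing on $(0,u]$ for every probability measure $\mu$ on $[-1,1]$.*

*Proof of Lemma S1.1.* Put $\psi_k=\chi H_k$. By part 3) of Proposition 2.1, $|\psi_k|\le K$, and $\psi_k\circ\Phi^{-1}$ is Lipschitz with constant $K\sqrt k$. By part 4) and the Riemann–Lebesgue lemma, $\sqrt k\,d_k$ has a positive limit. Hence $d_k\ge c/\sqrt k$ for all $k\ge1$.

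Let $T_{k,t}^*=H_k(X_t^*)\psi_k(Y_t^*)/d_k$. By Condition A and part 2), its conditional mean given $\mathcal F_{t-1}$ is $\rho_t^k$. Its conditional second moment is at most $K/d_k^2\le Kk$. Orthogonality of martingale differences gives
$$\mathbb E\Big|\frac1n\sum_tw_t(T_{k,t}^*-\rho_t^k)\Big|\le K\sqrt{k/n}.$$

It remains to account for the ranks. With $G(x)=\int_0^xe^{s^2/4}ds$,
$$|T_{k,t}-T_{k,t}^*|\le Kk\,|G(\hat X_t)-G(X_t^*)|+Kk\,|H_k(X_t^*)|\,|\Phi(\hat Y_t)-\Phi(Y_t^*)|.$$
The $\Phi(Y_t^*)$ are i.i.d. uniform. Their $j$th order statistic has mean $j/(n+1)$ and variance at most $1/n$. By Cauchy–Schwarz, the second term has expected average at most $Kk/\sqrt n$.

Let $F_n$ and $\tilde F_n$ be the empirical distribution functions of the $X_t^*$ and the $\hat X_t$. The two sequences are in the same order, so
$$\frac1n\sum_t|G(\hat X_t)-G(X_t^*)|=\int|F_n(s)-\tilde F_n(s)|\,e^{s^2/4}ds.$$
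With $q_s=\bar\Phi(|s|)\le e^{-s^2/2}$, we have
$$\mathbb E|F_n(s)-\Phi(s)|\le\min(2q_s,\sqrt{q_s/n}),\qquad |\tilde F_n(s)-\Phi(s)|\le\min(q_s,1/n).$$
The expected integral is therefore at most $3\int\min(e^{-s^2/4},n^{-1/2})\,ds\le K\sqrt{(\log n)/n}$. $\square$

*Proof of Lemma S1.2.* Let $\tau_*$ attain the minimum that defines $r_*$, and set
$$\tau=(1-\varepsilon/2)\tau_*,\qquad\Omega=(1-\varepsilon/2)\frac2\pi\log n .$$
By (S2), $e^{\ell\sin^2\tau-\tau\Omega}\le r_*$. If $\tau\Omega<1$, then $r_*\ge1/e$ and we take $P=0$. Assume now that $\tau\Omega\ge1$.

Let $q(s)=\cosh^6(s)\,g(z_0+s)$. We have $y\ge1$, $\ell\ge\frac12\log2$ and $\cos2\tau\ge c$. Shifting the contour by $\pm i\tau$ and using (S4),
$$|\hat q(\omega)|\le Ke^{\ell\sin^2\tau-\tau|\omega|}\sqrt\ell\int\cosh^7(s)\,e^{-c\ell\sinh^2s}ds\le Ke^{\ell\sin^2\tau-\tau|\omega|}.\tag{S5}$$
The last step follows by substituting $\sinh s$ for $s$.

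Define
$$E_\omega(\tanh z)=\int_{-\infty}^{z-z_0}e^{i\omega s}\,\mathrm{sech}^6s\;ds.$$
Fourier inversion and (S1) give $h=(2\pi)^{-1}\int\hat q(\omega)E_\omega\,d\omega$. We take
$$P=\frac1{2\pi}\int_{-\Omega}^{\Omega}\hat q(\omega)E_\omega\,d\omega,$$
which is real by conjugate symmetry. Integration by parts shows that $|E_\omega|\le3/|\omega|$ on $[-1,1]$. So (S5) gives $|h-P|\le Kr_*/(\tau\Omega)\le Kr_*$.

To bound the coefficients, use $\cosh(z-z_0)=(1-\rho_0\rho)\cosh z\cosh z_0$ to obtain
$$E_\omega'(\rho)=e^{-i\omega z_0}(1-\rho_0^2)^3\,\frac{(1+\rho)^{2+i\omega/2}(1-\rho)^{2-i\omega/2}}{(1-\rho_0\rho)^6}.$$
This function is analytic in the unit disc, where $|\arg\{(1+\rho)/(1-\rho)\}|<\pi/2$. The first three derivatives of $E_\omega$ are thus bounded in the disc by
$$K(1+|\omega|)^2e^{\pi|\omega|/4}(1-\rho_0)^{-5}.$$
By Cauchy's estimates, $k^3$ times the $k$th Taylor coefficient obeys the same bound. In particular, the Taylor series converges uniformly to $E_\omega$ on $[-1,1]$.

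By (S2), $(1-\rho_0)^{-1}\le2\cosh^2z_0\le Kn^{\varepsilon/25}$. Combining these bounds with (S5) and $\tau\le\pi/4$,
$$k^3|\alpha_k|\le Kr_*(1+\Omega)^3e^{\pi\Omega/4}n^{\varepsilon/5}=Kr_*(1+\Omega)^3n^{1/2-\varepsilon/20}.$$
This proves the second claim. $\square$

*Proof of Lemma S1.3.* Put $\sigma=\sqrt{1-\rho^2}$ and $a=(\rho y-x)/\sigma$. Then
$$\frac{\partial C_\rho}{\partial v}=\Phi(a),\qquad \frac{C_\rho}v=\mathbb E\big[\Phi\big(a+\rho(Z_2-y)/\sigma\big)\mid Z_2>y\big].\tag{S6}$$
If $\rho\le0$, then $C_\rho/v\le\Phi(a)\le\Phi(-x)=u$, and both inequalities hold.

Let $\rho>0$. The upper bound is immediate from (S6). So is the lower bound when $a\ge-2$, because $\Phi(-2)>1/44$. For $a<-2$, log-concavity of $\Phi$ and part 5) of Proposition 2.1 give $\Phi(a+s)\le\Phi(a)e^{5|a|s/4}$ for $s\ge0$. Also
$$\frac{|a|\rho}\sigma=\frac{\rho(x-\rho y)}{1-\rho^2}\le\frac{\rho y}{1+\rho}\le\frac y2 .$$
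Given $Z_2>y$, the excess $Z_2-y$ is stochastically smaller than an exponential variable with rate $y$. Hence $C_\rho/v\le\frac83\Phi(a)$.

The monotonicity follows for each $|\rho|<1$. It is trivial for $\rho=\pm1$, and it is preserved by mixing. $\square$

We can now prove the theorem. Put
$$D_n=\sum_{k\ge1}k^{-3}|m_k(\hat\mu)-m_k(\mu)|,\qquad W=1+D_n\sqrt{n/\log n}.$$
Rounding $\mu$ to the grid changes its $k$th moment by at most $k/n$. The definition of $\hat\mu$ therefore gives
$$D_n\le2\sum_{k\le n}k^{-3}|\hat m_k-m_k(\mu)|+K/n.$$
By Lemma S1.1 and Condition B, $\mathbb EW\le K$. By Lemma S1.2,
$$\Big|\int h\,d(\hat\mu-\mu)\Big|\le2\sup_{[-1,1]}|h-P|+D_n\sup_{k\ge1}k^3|\alpha_k|\le KWr_* .$$
This proves (i), with $W_n$ a constant multiple of $W$.

For (ii), take $u=p$ and $v=p\eta_p$. Put $\hat v=p\hat\eta_p$ and $\theta=|C_{\hat\mu}(p,v)/p^2-1|$. If $\hat v<v$, then $C_{\hat\mu}(p,\hat v)=p^2$. Otherwise $C_{\hat\mu}(p,\hat v)\le p^2$. For $\theta<1$, Lemma S1.3 thus gives $(1+\theta)^{-44}\le\hat v/v\le(1-\theta)^{-44}$. In all cases,
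$$1\wedge|\hat\eta_p/\eta_p-1|\le K(1\wedge\theta).\tag{S7}$$

If $\log(1/v)\le n^{\varepsilon/25}$, then (ii) follows from (S7) and (i). If not, then $\log(1/p)>n^{\varepsilon/25}/2$. Since $\eta_p\ge p$, (2.1) gives
$$(\eta_p/p)\,r(n^{1-\varepsilon},\eta_p)\ge r(n,p)\ge c,$$
and (ii) is trivial. $\square$

## S2 Proofs of Theorem 3.3 and Corollary 3.4

Let $(p,\eta)$ be admissible. We use the notation of Section S1 with $u=p$ and $v=p\eta$, and we put $\lambda=p/\eta\in[10p,1/2]$. We have $x\ge1$, and $v\ge p^2$ implies $y/x\le K$. So (S2) and the sentence after it give
$$\ell\ge1,\qquad \cosh^2z_0\le4/b,\qquad \ell\ge\log(1/\eta)-K.\tag{S8}$$

The first lemma turns a signed measure with small moments into a lower bound. The second bounds an oscillatory integral from below.

**Lemma S2.1.** *Let $\Delta$ be a signed measure on $(-1,1)$ with total mass zero and $\int(1-\rho^2)^{-1/2}d|\Delta|<\infty$. Suppose that*
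$$\int d|\Delta|\le\frac1{10},\qquad\int h\,d|\Delta|\le\frac\lambda{100},\qquad\sum_{k\ge1}m_k(\Delta)^2\le\frac1{3n}.$$
*Then $\mathcal R(n,p,\eta)\ge|\int h\,d\Delta|/(24\lambda)$.*

**Lemma S2.2.** *For $\beta>0$, let*
$$\mathcal J(\beta,\omega)=\int_{\mathbb R} e^{-\beta\sinh^2z+i\omega z}dz,\qquad \Psi_\beta(\omega)=\max_{0\le\tau\le\pi/4}(\tau\omega-\beta\sin^2\tau).$$
*Then $\mathcal J$ is real, and $\mathcal J(\beta,\omega)\ge e^{-\Psi_\beta(\omega)}\mathcal J(\beta,0)$ for $0\le\omega\le\beta$.*

*Proof of Lemma S2.1.* Changing the sign of $\Delta$ if necessary, write $\int h\,d\Delta=-\sigma\lambda$ with $0\le\sigma\le1/100$. Choose $\rho_1<1$ with $h(\rho_1)\ge0.9$. Let $\Delta^\pm$ be the positive and negative parts of $\Delta$, which have equal mass. Define the probability measures
$$\mu_\pm=a_0\delta_0+a_1\delta_{\rho_1}+\Delta^\pm,\qquad a_0=1-a_1-\int d\Delta^+ .$$
The integral $\int h\,d\mu_-$ is below $\lambda$ at $a_1=0$ and above $\lambda$ at $a_1=0.6$. Choose $a_1$ in between so that it equals $\lambda$. Then $a_0>1/3$, and
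$$C_{\mu_-}(p,v)=p^2,\qquad C_{\mu_+}(p,v)=(1-\sigma)p^2 .$$

The adjustment factor of $\mu_-$ is $\eta$. Let $\eta_+$ be that of $\mu_+$. Since $2^{1/44}(1-\sigma)>1$, Lemma S1.3 gives $\eta\le\eta_+\le2\eta$. The same lemma bounds the derivative of $C_{\mu_+}(p,\cdot)$ on $[v,p\eta_+]$ by $\lambda+p\le2\lambda$. Hence $\eta_+-\eta\ge\eta\sigma/2$. For any value of an estimator, the losses under the two models therefore sum to at least $\sigma/4$.

Let $f_\pm$ be the densities of one pair of normal scores relative to $\varphi\otimes\varphi$. Then $f_-\ge1/3$, and $f_+-f_-=\sum_km_k(\Delta)H_k\otimes H_k$ in $L^2$, by part 2) of Proposition 2.1. The chi-squared divergence is thus at most $3\sum_km_k(\Delta)^2\le1/n$.

The total variation distance between the laws of the two samples is then at most $\frac12\sqrt{e-1}<2/3$. So the two risks sum to at least $\sigma/12$. $\square$

*Proof of Lemma S2.2.* The integral is real by symmetry. By continuity we may assume that $\omega<\beta$. We move the contour to the steepest descent path (see Temme, 1994),
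$$z=s+i\tau(s),\qquad \sin2\tau(s)=\frac\omega\beta\cdot\frac{2s}{\sinh2s},\qquad0\le\tau(s)<\frac\pi4 .$$
By (S3), the exponent is real on this path, and it equals
$$-\beta\cos2\tau\,\sinh^2s+\beta\sin^2\tau-\omega\tau\ \ge\ -\beta\sinh^2s-\Psi_\beta(\omega).$$
The real part of $dz$ is $ds$. Taking the real part of the integral proves the claim. $\square$

*Proof of Theorem 3.3(i).* Set
$$N=\max(2,n\lambda^2),\qquad\vartheta=(1+\varepsilon)^{-1/2},\qquad\Omega_N=\frac2\pi(1+\varepsilon)\log N,\qquad\Omega=\min(\Omega_N,\ell+1).$$
Fix a smooth probability density $f_0$ supported in $[\vartheta,1]$, and put $\Gamma(s)=\int\cos(ts)f_0(t)\,dt$. Define
$$V(z)=a\cosh(z)\,e^{-\sinh^2(z-z_0)}\,\Gamma\big(\Omega(z-z_0)\big),\qquad a=c_1\lambda\,e^{-\pi(\Omega_N-\Omega)/4}.$$
Let $\Delta$ be the image of $V'(z)\,dz$ under $\tanh$. It has total mass zero and satisfies the integrability condition of Lemma S2.1. The function $\Gamma$ is bounded and has finite total variation, and $z_0$ is bounded by (S8). Hence $\int d|\Delta|\le Ka\le Kc_1\lambda$.

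We next bound the moments. The number $m_k(\Delta)/a$ is an average, over $\omega\in[\vartheta\Omega,\Omega]$, of the real part of
$$\int\tanh^k(z)\,\frac d{dz}\Big\{\cosh(z)\,e^{-\sinh^2(z-z_0)+i\omega(z-z_0)}\Big\}dz .$$
Fix $\tau_0\in(\vartheta\pi/4,\pi/4)$ and shift the contour to $\mathrm{Im}\,z=\tau_0$. On this line,
$$\sum_{k\ge0}|\tanh z|^{2k}=\frac{|\cosh z|^2}{\cos2\tau_0}.$$
Minkowski's inequality and (S3) now give
$$\Big(\sum_km_k(\Delta)^2\Big)^{1/2}\le Ka\sup_{\omega\ge\vartheta\Omega}(1+\omega)e^{-\tau_0\omega}\le Ka\,e^{-\vartheta^2\pi\Omega/4}\le Kc_1\lambda\,e^{-\vartheta^2\pi\Omega_N/4}=\frac{Kc_1\lambda}{\sqrt N}.$$
This is at most $Kc_1/\sqrt n$. So Lemma S2.1 applies when $c_1$ is a small constant.

Integration by parts and (S1) give
$$-\int h\,d\Delta=\int gV=a\kappa\int\mathcal J(\ell+1,t\Omega)f_0(t)\,dt .$$
We have $\kappa\ge\sqrt{\ell/\pi}$ and $\mathcal J(\ell+1,0)\ge c/\sqrt\ell$. The function $\Psi_\beta$ is non-decreasing, and it is linear with slope $\pi/4$ on $[\beta,\infty)$. By Lemmas S2.1 and S2.2 and by (S8),
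$$\mathcal R(n,p,\eta)\ge c\,e^{-\pi(\Omega_N-\Omega)/4-\Psi_{\ell+1}(\Omega)}=c\,e^{-\Psi_{\ell+1}(\Omega_N)}\ge c\,r(N^{1+\varepsilon},\eta).$$
If $N=n\lambda^2$, then $N^{1+\varepsilon}\le n^{1+\varepsilon}\lambda^2$. If $N=2$, then $r(N^{1+\varepsilon},\eta)\ge1/2$. The claim follows in both cases. $\square$

*Proof of Theorem 3.3(ii).* We turn the error $\Delta_0=\hat\mu-\mu$ into a measure to which Lemma S2.1 applies. The argument is pathwise. Take $\eta=\eta_p$ and $N=\lceil n^{1-\varepsilon}\rceil$, and let $D_n$, $W$ and $\theta$ be as in Section S1. Then
$$\Big|\int h\,d\Delta_0\Big|=\theta\lambda,\qquad\int h\,d|\Delta_0|\le(2+\theta)\lambda,\qquad|m_k(\Delta_0)|\le k^3D_n .$$
To control the high moments we remove the mass near $\pm1$. Put $\zeta=\varepsilon/22$, $I=\lceil1/\zeta\rceil$ and $J=\lceil n^{2\zeta}\rceil$, and define
$$\phi(\rho)=(1-\rho^{2J})^I,\qquad\Delta_1=\phi\,\Delta_0-\Big(\int\phi\,d\Delta_0\Big)\delta_0 .$$
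Expanding $\phi$ gives $|m_k(\Delta_1)|\le KD_n(k+J)^3$. The inequality $\phi(\rho)\le\{2J(1-|\rho|)\}^I$ gives $|m_k(\Delta_1)|\le K(J/k)^I$. Splitting the sum at $k=n^{3\zeta}$,
$$\sum_km_k(\Delta_1)^2\le KD_n^2n^{21\zeta}+Kn^{3\zeta-2\zeta I}\le KW^2/N.\tag{S9}$$

The removal barely changes the integral of $h$. To see this, consider the polynomial
$$B(\rho)=1-\big\{1-((1+\rho)/2)^I\big\}^I.$$
For $|\rho|\le1-n^{-\zeta}$ we have $1-\phi(\rho)\le K/n$. For $|\rho|>1-n^{-\zeta}$, both $B(\rho)$ and $h(\rho)$ are within $K/n$ of $\mathbf 1\{\rho>0\}$. For $B$ this holds because $\zeta I\ge1$. For $h$ it follows from (S8) and the bound
$$\int_{|s|>T}g(z_0+s)\,ds\le Ke^{-\ell\sinh^2T},\qquad T\ge0,$$
which is implied by (S4). Hence $|(h-B)(1-\phi)|\le K/n$ on $[-1,1]$.

The polynomial $(B-p)(1-\phi)$ has degree at most $KJ$, and its absolute coefficients sum to at most $K$. Since $h(0)=p$ and $\Delta_0$ has total mass zero,
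$$\Big|\int h\,d(\Delta_0-\Delta_1)\Big|=\Big|\int(h-p)(1-\phi)\,d\Delta_0\Big|\le KD_nJ^3+\frac Kn\le\frac{KW}{\sqrt N}.\tag{S10}$$

Also $\int d|\Delta_1|\le4$ and $\int h\,d|\Delta_1|\le(3+\theta)\lambda$. In view of (S9), Lemma S2.1 applies with sample size $N$ to $\Delta=c\,\Delta_1/\{(1+\theta)W\}$. Together with (S10), it yields
$$\frac\theta{1+\theta}\le KW\Big\{\mathcal R(N,p,\eta)+\min\Big(1,\frac1{\lambda\sqrt N}\Big)\Big\}.$$

Finally, $h(\rho_0)\ge1/2$ by (S6), and $\sum_k\rho_0^{2k}\le K$ by (S8). Applying Lemma S2.1 to $\Delta=c\min(\lambda,N^{-1/2})(\delta_{\rho_0}-\delta_0)$ shows that the minimum above is at most $K\mathcal R(N,p,\eta)$. The claim now follows from (S7). $\square$

*Proof of Corollary 3.4.* Let $\widehat{\mathrm{VaR}}_Y(p^2)=Y_{n,n-k_1}\{k_1/(np^2)\}^{\hat\gamma}$. The ratio in the statement equals
$$\Big(\frac{\eta_p}{\hat\eta_p}\Big)^{\hat\gamma}\times\frac{\widehat{\mathrm{VaR}}_Y(p^2)}{\mathrm{VaR}_Y(p^2)}\times\frac{(p/\eta_p)^{\hat\gamma}\,\mathrm{VaR}_Y(p^2)}{\mathrm{VaR}_Y(p\eta_p)}.$$
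The $Y_t$ are i.i.d. Under Condition C, Theorems 3.2.5 and 4.3.8 of de Haan and Ferreira (2006) give $\hat\gamma-\gamma=O_{\mathbb P}(k_1^{-1/2})$, and show that the middle factor is $1+O_{\mathbb P}(\log(1/p)/\sqrt{k_1})$.

The limit in Condition C is locally uniform, and $A(p^{-2})=O(k_1^{-1/2})$. So the last factor is $1+O_{\mathbb P}(k_1^{-1/2})$. Theorem 3.2(ii) and (2.1) handle the first factor.

For a known Pareto margin, CoVaR is a known multiple of $\eta_p^{-\gamma}$. The last assertion therefore follows from (3.1) and (2.1). $\square$

## S3 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* If $2\log(1/p)>n^{\varepsilon/25}$, then $r(n^{1-\varepsilon},p)\ge c$ by (2.1). Since $\pi_t\le Mp$, we can take $\hat\pi_t=0$.

Otherwise let $h_t$ and $\alpha_{k,t}$ be given by Lemma S1.2 with $(u,v)=(p,p\eta_t)$. The coefficients are measurable functions of $\eta_t$, hence predictable. We have $\pi_t=\eta_th_t(\rho_t)$, and we set
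$$\hat\pi_t=\eta_t\Big(\alpha_{0,t}+\sum_{k\ge1}\alpha_{k,t}T_{k,t}\Big).$$
The series converges because $T_{k,t}=O(\sqrt k)$ for fixed $n$.

Write $r_*=r(n^{1-\varepsilon},p)$, which is at least $r(n^{1-\varepsilon},\eta_t)$. For each $k$, apply Lemma S1.1 with weights proportional to $w_t\eta_t\alpha_{k,t}$. The left-hand side of (4.1) is then at most
$$KMr_*+\sum_{k\ge1}KMr_*\,n^{1/2-\varepsilon/25}k^{-3}\cdot k\sqrt{\frac{\log n}n}\ \le\ KMr_* .\qquad\square$$

*Proof of Theorem 4.2.* Let $z_t=\mathrm{artanh}\,\rho_t$. Given $\mathcal F_{t-1}$, the sum and the difference of $Z_{1,t}$ and $Z_{2,t}$ are independent normal variables. Hence
$$\Xi_t=\log\Big|\frac{X_t+Y_t}{X_t-Y_t}\Big|$$
has the conditional law of $z_t+\xi$, where $e^\xi$ is the modulus of a standard Cauchy variable. We have $\mathbb Ee^{i\omega\xi}=\mathrm{sech}(\pi\omega/2)$.

Now let $0<x<y$ be the upper marginal quantiles at levels $u=p$ and $v=p\eta_t$. Let $Q(z)$ be $\mathbb P(X>x\mid Y>y)$ when the correlation is $\tanh z$, so that $\pi_t=\eta_tQ(z_t)$. Conditioning on $S$ shows that $Q$ is a distribution function with density
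$$\bar g=\int g_s\,\Pi(ds),\qquad\Pi(ds)=v^{-1}\bar\Phi(y/s)\,\mathbb P(S\in ds).$$
Here $g_s$ is the density (S1) for the thresholds $x/s$ and $y/s$, and we write $\ell_s$ for its parameter.

By (S2), $e^{\ell_s}\le\bar\Phi(x/s)/\bar\Phi(y/s)$, so $\int e^{\ell_s}d\Pi\le u/v\le1/p$. By (S2) and (S4),
$$\int|g_s(z\pm i\tau)|\,dz\le Ke^{\ell_s\sin^2\tau}\qquad\text{for }0\le\tau\le(1-\varepsilon/2)\pi/4.$$
Let $F$ be the Fourier transform of $\bar g$. A contour shift and Jensen's inequality give, for these $\tau$,
$$|F(\omega)|\le M_\tau e^{-\tau|\omega|},\qquad M_\tau=Kp^{-\sin^2\tau}.\tag{S11}$$

For the $t$ distribution, integrating over $S$ shows that $\bar g(z)$ is proportional to
$$\mathrm{sech}(z)\{1-\beta+\beta\cosh^2(z-z_0)\}^{-\nu/2},\qquad\beta=\frac{y^2-x^2}{\nu+y^2}\in(0,1).$$
For $0\le\tau<\pi/2$, the number $\cosh(s\pm i\tau)$ has argument in $[-\tau,\tau]$ and modulus at least $\cos\tau\cosh s$. The expression in braces therefore has modulus at least $\cos^3\tau$ times its value on the real axis. It follows that
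$$|\bar g(z\pm i\tau)|\le(\cos\tau)^{-1-3\nu/2}\,\bar g(z).$$
In this case the bound on $F$ in (S11) also holds with $\tau=(1-\varepsilon/2)\pi/2$ and $M_\tau=K$.

Put $\Omega=(1-\varepsilon/2)\pi^{-1}\log n$, and define the real function
$$f(z)=Q(z)+\frac1{2\pi}\int_{-\Omega}^\Omega F(\omega)\,\frac{\cosh(\pi\omega/2)-1}{i\omega}\,e^{i\omega z}d\omega .$$
Fourier inversion gives
$$Q(z)-\mathbb EQ(z+\xi)=\frac1{2\pi}\int F(\omega)\,\frac{1-\mathrm{sech}(\pi\omega/2)}{i\omega}\,e^{i\omega z}d\omega .$$
Thus $Q(z)-\mathbb Ef(z+\xi)$ is the same integral restricted to $|\omega|>\Omega$. If $\tau\Omega\ge1$, we obtain
$$|Q(z)-\mathbb Ef(z+\xi)|\le KM_\tau e^{-\tau\Omega},$$
$$|f|\le1+KM_\tau\Omega\,e^{(\pi/2-\tau)\Omega}\le1+K\sqrt n\,M_\tau e^{-\tau\Omega}.$$
Take $\hat\pi_t=\eta_tf(\Xi_t)$. By orthogonality of martingale differences, the left-hand side of (4.1) is at most $KM(n^{-1/2}+M_\tau e^{-\tau\Omega})$. If $\tau\Omega<1$, this bound holds with $\hat\pi_t=0$.

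For a general scale law, let $\tau$ be $1-\varepsilon/2$ times the minimizer in $r(n^{(1-\varepsilon)/2},p)$. For the $t$ distribution, let $\tau=(1-\varepsilon/2)\pi/2$. These two choices give the stated rates. $\square$
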